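# Finitely Many States Suffice: Causal Identifiability from Locally Intervened Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can watch its environment almost anywhere, but it can experiment only in a small part of it. Nonparametric identifiability results for causal representation learning, in contrast, use interventional distributions on the whole state space. We show that for temporal data much less is needed. Suppose that distinct states carry distinct evidence about the previous frame. Then, under a rigidity condition, the passive dynamics and first-order interventional information at *finitely many states* determine the causal variables everywhere. The condition holds for additive Gaussian noise, for compact variables such as rotations, and for scalar variables unless the densities are exactly exponential along a fixed direction. For analytic mechanisms, the states can be chosen in any open region, however small, while the observation function remains an arbitrary diffeomorphism. The extrapolation is Lipschitz stable. As a result, $N$ interventional samples recover the variables at rate $N^{-1/2}$ in every dimension, up to the error made on passive data.

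## 1. Introduction

Causal representation learning aims to recover the variables of a system from observations such as video. Passive video is not always enough, since different choices of variables can describe the same dynamics. Lippe et al. (2022) address this with temporal intervened sequences (TRIS), in which the variables may be multidimensional and the intervention targets are known. Their method, CITRIS, can be trained in two stages: an autoencoder is fitted to passive data, and a normalizing flow is then fitted to interventional data. They suggest that this could reduce the need for interventions and allow transfer to situations where none were performed. Their evidence is an experiment with unseen object shapes.

This raises a question that existing theory leaves open: *once the passive dynamics are known, how much is left for interventions to determine?* One might expect the answer to be an unknown function, because the ambiguities of nonlinear ICA can be chosen independently in different regions (Hyvärinen & Pajunen, 1999). Experiments would then have to cover the state space.

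We prove that, for a broad class of systems, finitely many numbers are left. The class includes systems that passive data cannot identify, among them the Gaussian counterexample that motivates TRIS. Our contributions are the following.

- We show that first-order information at an explicitly bounded number of states identifies scalar and multidimensional variables on the whole state space (Theorem 3.4).
- We deduce that interventions in a small region suffice, that the result extends to unseen categories, and that sufficient variability is needed at only one state (Corollaries 3.5–3.7).
- We prove that errors propagate linearly out of that region, and give an estimator with the parametric rate in the number of interventional samples (Theorems 4.1 and 4.2).

## 2. Preliminaries and Causal Assumptions

There are $K\ge2$ causal variables. Variable $j$ takes values in a connected smooth manifold $\mathcal C_j$ without boundary, of dimension $n_j\ge1$. Put $n=\sum_j n_j$ and $m=\max_j n_j$. The observation function is a smooth diffeomorphism from $\prod_j\mathcal C_j$ onto a submanifold $\mathcal X$ of pixel space. Its inverse is $c=(c_1,\dots,c_K)$.

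Given the previous frame $u$, the next frame has law $P_u$, which we call the *passive kernel*. Under $P_u$, the $c_j$ are independent with smooth positive densities $p_j(\cdot\mid u)$. Thus there are no instantaneous effects, and the temporal graph is arbitrary. A *perfect intervention* on variable $i$ replaces $p_i(\cdot\mid u)$ by an unknown continuous density that does not depend on $u$. The resulting kernel is $P^i_u$.

The mechanisms are *analytic* if the manifolds $\mathcal C_j$ and the densities $p_j(\cdot\mid u)$ are real analytic. This places no restriction on the observation function.

A *model* $\mathcal M$ consists of an encoder $z:\mathcal X\to\mathcal Z_1\times\dots\times\mathcal Z_K$, which is a $C^4$ diffeomorphism onto a product of manifolds, and positive $C^4$ prior densities $\hat p_j(\cdot\mid u)$. The product of the priors defines a kernel $\hat P_u$ on $\mathcal X$. The model is *disentangled* on a set if each $z_j$ is a function of $c_j$ there. If this holds on $\mathcal X$, these functions are diffeomorphisms, so the model also has the true temporal graph whenever it has the true kernel.

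## 3. Identifiability from Local Interventions

We first describe the setting and show why its ingredients are needed. We then define rigid variables and state the main theorem.

### 3.1. Locally Intervened Sequences

**Likelihood coordinates.** Fix reference frames $u_0,\dots,u_d$. Define maps $\mathcal X\to\mathbb R^d$ with components

$$\ell^k=\log\frac{dP_{u_k}}{dP_{u_0}},\qquad f_j^k=\log\frac{p_j(c_j\mid u_k)}{p_j(c_j\mid u_0)},\qquad g_j^k=\log\frac{\hat p_j(z_j\mid u_k)}{\hat p_j(z_j\mid u_0)}.$$

A model *fits the passive data* if $\hat P_{u_k}=P_{u_k}$ for $k=0,\dots,d$. In that case

$$\ell=f_1+\dots+f_K=g_1+\dots+g_K. \tag{1}$$

**Distinguishable states.** Except where stated otherwise, we make the following assumption.

> **Assumption 1.** The map $\ell$ is an embedding.

For Gaussian noise with fixed covariance, this says that the means at the reference frames affinely span $\mathbb R^n$. It is a first-order condition and can hold with $d=n$.

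We identify $\mathcal X$ with $S=\ell(\mathcal X)\subseteq\mathbb R^d$, and write $h$ for the density of $P_{u_0}$ with respect to the volume of $S$. Each $f_j$ embeds $\mathcal C_j$ in $\mathbb R^d$, so recovering $f_j$ means recovering variable $j$.

**The lab.** A *lab* is a set $\Lambda=c^{-1}(\Lambda_1\times\dots\times\Lambda_K)$, where each $\Lambda_j$ is nonempty, open and connected. Interventional information is available only for outcomes in the lab. Wherever the interventional densities are positive,

$$\log\frac{dP^i_{u_k}}{dP^i_{u_0}}=\ell^k-f_i^k. \tag{2}$$

Interventions therefore reveal $f_i$ inside the lab. The problem is to recover it outside.

### 3.2. Necessary Conditions

**Proposition 3.1.**

1. *There is an analytic system satisfying Assumption 1 whose passive kernel admits a continuum of inequivalent models that are nonlinear in the coordinates $\ell$.*
2. *Without Assumption 1, a model can reproduce the passive kernel everywhere and all interventional densities on a lab, and still fail to be disentangled.*

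The system in the first part satisfies all hypotheses of our main theorem. Those hypotheses therefore do not make interventions redundant.

### 3.3. Rigid Causal Variables

Let $A_i=f_i(S)$ and $B_i=\sum_{j\ne i}A_j$. Every point of $S$ is uniquely $a+b$ with $a\in A_i$ and $b\in B_i$. Let $J(a,b)\in(0,1]$ be the product of the sines of the principal angles between $T_aA_i$ and $T_bB_i$. We use three notions.

- An *exponential direction* in $\Lambda$ is a vector $\delta\ne0$ that is tangent to $S$ throughout $\Lambda$ and satisfies $\partial_\delta^2\log h=0$ there.
- A *flat direction* at $a\in A_i$ is a vector $\delta\notin T_aA_i$ that is tangent to $S$ at every point of $a+B_i$.
- Variable $i$ is *tame* if two conditions hold at every $a\in A_i$ that has a flat direction. First, $\inf_{b\in B_i}J(a,b)>0$. Second, for every $M$, we have $h(a+b)e^{M|b|}\to0$ as $b$ leaves the compact subsets of $B_i$.

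In particular, a variable without flat directions is tame.

**Definition 3.2.** Variable $i$ is *rigid from* $\Lambda$ if one of the following holds.

- **(S)** It is scalar, and there is no exponential direction in $\Lambda$.
- **(M)** It is tame, and either $\Lambda=\mathcal X$ or the mechanisms are analytic.

These conditions concern only the true system. They hold automatically in common cases.

**Proposition 3.3.**

1. *If $S$ is closed in $\mathbb R^d$, every scalar variable is rigid from $\mathcal X$. If the mechanisms are also analytic, it is rigid from every lab.*
2. *Suppose each variable either takes values in a compact manifold, or is Gaussian with fixed covariance and an arbitrary mean function. Then all variables are tame.*

### 3.4. Identifying Rigid Causal Variables

**Theorem 3.4.** *Suppose that all variables, with at most one exception, are rigid from $\Lambda$. Then there are states $x_1,\dots,x_r\in\Lambda$, with*

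$$r\le(2dm^2+1)^{3m},$$

*that have the following property. Let a model fit the passive data. Suppose that, after adding a constant to each $g_j$,*

$$g_j(x_s)=f_j(x_s)\quad\text{and}\quad dg_j(x_s)=df_j(x_s)\qquad\text{for all }j,s.$$

*Then $g_j=f_j$ for all $j$, and the model is disentangled on all of $\mathcal X$.*

We call $x_1,\dots,x_r$ the *probes*. For variables of bounded dimension, their number is polynomial in $d$. The proofs of all statements are in Appendix A.

**Corollary 3.5 (Local interventions).** *Under the hypothesis of Theorem 3.4, a model that fits the passive data is disentangled on $\mathcal X$ in each of the following cases.*

1. *For $K-1$ values of $i$, the densities of $P^i_{u_0},\dots,P^i_{u_d}$ are positive near the probes, and the model reproduces them there by a perfect intervention on block $i$.*
2. *The model is disentangled on $\Lambda$.*
3. *For every $i$, these densities are positive on $\Lambda$, and the model reproduces them there by an arbitrary change of the prior of block $i$.*

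The third case has the prior structure of CITRIS. The second applies whatever the source of local disentanglement, whether labels, paired samples or soft interventions. It also weakens a standard assumption of nonlinear ICA.

**Corollary 3.6 (Variability at one state).** *Let all variables be scalar. Suppose the $2K$ vectors $\partial f_j/\partial c_j$ and $\partial^2f_j/\partial c_j^2$ are linearly independent at one state. Then every model with scalar blocks that fits the passive data is disentangled on $\mathcal X$, up to permutation.*

Next, add a categorical variable such as object shape. It has finitely many values, each with positive probability, and is conditionally independent of the other variables. Give the model one corresponding finite block in addition to its $K$ connected blocks.

**Corollary 3.7 (Unseen categories).** *Suppose the model fits the passive data, and the hypotheses of Corollary 3.5 hold conditionally on one category. Then the model is disentangled on every category, with the same maps $c_j\mapsto z_j$.*

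The other categories may be rendered arbitrarily. Unlike the zero-shot experiment of Lippe et al. (2022), this result uses their passive dynamics. Some such information is necessary, since otherwise the encoder could be altered freely on them.

## 4. Learning from Few Interventional Samples

Continuation from a small region is often severely ill-posed. We show that here it is not. In this section, all variables are rigid from $\Lambda$.

### 4.1. Stability

Let $\mathfrak M$ be a class of models with $\mathcal Z_j=\mathcal C_j$ that contains the true model. Assume it is compact under locally uniform convergence of $z$ and of the $\log\hat p_j(\cdot\mid u_k)$, together with four derivatives. This is an a priori smoothness bound, and it allows infinite-dimensional classes.

Fix an exhaustion $Q_1\subset Q_2\subset\cdots$ of $\mathcal X$ by compact sets, and define

$$\varepsilon_{\rm lab}=\max_{j,s}\big(|g_j-f_j|+|dg_j-df_j|\big)(x_s),$$

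$$\varepsilon_{\rm obs}=\sum_{\nu\ge1}2^{-\nu}\min\Big\{1,\ \max_k\Big\|\log\frac{d\hat P_{u_k}}{dP_{u_k}}\Big\|_{C^3(Q_\nu)}\Big\}.$$

**Theorem 4.1.** *For every compact $Q\subseteq\mathcal X$ there is a constant $C_Q$ such that every model in $\mathfrak M$ satisfies*

$$\max_j\|g_j-f_j\|_{C^2(Q)}\le C_Q(\varepsilon_{\rm lab}+\varepsilon_{\rm obs}).$$

Since $g_j$ is computed from $z_j$ alone, this bounds the error of reading variable $j$ from block $j$.

### 4.2. Using Models Pretrained on Passive Data

Suppose passive video has narrowed the class to a set $\mathfrak M_N\subseteq\mathfrak M$ that contains the true model and on which $\varepsilon_{\rm obs}\le\gamma_N$. For $i<K$ and $0\le k\le d$, let $E^i_k$ be the empirical measure of $N$ independent samples from $P^i_{u_k}$.

Choose a smooth, compactly supported weight $\chi\ge0$ that is positive at the probes. Assume the interventional densities are positive on its support. For a finite signed measure $\sigma$ on pixel space, put $\|\sigma\|^2=\iint e^{-|x-y|^2}d\sigma(x)\,d\sigma(y)$, the norm used in kernel two-sample tests (Gretton et al., 2012). Identity (2) suggests the loss

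$$\hat L(\mathcal M)=\max_{i<K,\ 1\le k\le d}\Big\|\chi\cdot\Big(E^i_k-\exp\Big(\sum_{j\ne i}g^k_j\Big)E^i_0\Big)\Big\|.$$

It does not require estimating the intervention distributions.

**Theorem 4.2.** *Let $\hat{\mathcal M}$ minimize $\hat L$ over $\mathfrak M_N$ to within $N^{-1/2}$. For every compact $Q\subseteq\mathcal X$, its maps $g_j$ satisfy*

$$\max_j\|g_j-f_j\|_{C^2(Q)}=O_P(N^{-1/2}+\gamma_N).$$

The set $Q$ may be far from the lab. If the variables are rigid from every lab, the probes can be placed inside $\{\chi>0\}$ for any nonzero $\chi$, so the learner need not know them.

## 5. Related Work

Log-likelihood ratios are a standard tool of nonlinear ICA with auxiliary variables (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020). Identifiability from passive data is usually obtained from variability conditions imposed at every state (Hyvärinen et al., 2019; Yao et al., 2022), or from sparsity (Lachapelle et al., 2022). The local step of Corollary 3.6 is the argument of Hyvärinen et al. (2019). They do not need Assumption 1, whereas we need their condition at only one state.

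A second line of work uses interventions (Lippe et al., 2022, 2023; von Kügelgen et al., 2023; Varıcı et al., 2025). Recent results need only logarithmically many environments, for linear models with finite samples (Lee et al., 2026) and for nonlinear paired data (Cao et al., 2026). Several of these works handle unknown targets or instantaneous effects, which we do not. They reduce the number of interventional distributions, while we reduce what must be known about each one. Talon et al. (2024) show empirically that representations in TRIS can be adapted from few samples.

For additive decoders, Lachapelle et al. (2023) prove extrapolation to new combinations of observed values. Wiedemer et al. (2023) obtain compositional generalization through uniqueness for differential equations, an idea we also use in the scalar case. The "local to global" results of Lachapelle et al. (2023) and Matthes et al. (2025) start from disentanglement near every point, rather than near one. Finite-dimensional ambiguity is known when the mixing function is restricted, for example to conformal maps (Buchholz et al., 2022; Simon et al., 2026). Geometrically, (1) makes $S$ a translation manifold, a notion going back to Lie (see Little, 1983). We are not aware of an earlier finite determination theorem or parametric interventional rate in this setting with unrestricted smooth mixing.

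## 6. Examples

**Gaussian dynamics.** Let $P_u=\mathcal N(u,I_2)$, with reference frames $0,e_1,e_2$. Every rotation of the axes fits the passive data, and every lab removes the ambiguity. This example also shows that the rate in Theorem 4.2 is optimal. Let interventions reset a coordinate to $\mathcal N(0,1)$. Rotating the axes by $\theta$ changes $df_1$ by order $\theta$, while the KL divergence between the samples is $O(N\theta^2)$. Le Cam's two-point bound gives a minimax error of order at least $N^{-1/2}$.

**Gamma dynamics.** Let $G_1,G_2$ be Gamma variables with unit rate and shape parameters set by the past. The pair $(G_1+G_2,\ G_1/(G_1+G_2))$ is also conditionally independent (see Lukacs, 1955). With suitable reference frames, $\ell=(\log G_1,\log G_2)$ up to a constant. Then $S=\mathbb R^2$, and both variables are rigid from every lab.

**Rendered scenes.** Consider an idealized version of Temporal Causal3DIdent, with a Gaussian position in $\mathbb R^3$, an orientation in $SO(3)$, several hues and a categorical shape. Suppose the continuous mechanisms are analytic and satisfy Assumption 1. Then interventions recorded for one shape, in an arbitrarily small range of positions, orientations and hues, identify all variables for all shapes.

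## 7. Conclusion

For rigid variables, passive dynamics leave only finitely many numbers to be determined by experiment. These can be measured locally and at the parametric rate.

The results assume no observation noise, and they use the passive kernels on their whole support. Theorem 4.2 also assumes that experiments can be started from the reference frames. The constants $C_Q$ are not explicit, and they may grow quickly with the dimension and the distance from the lab. We do not know whether Assumption 1 alone, without rigidity, implies finite determination.

## Appendix A. Proofs

### A.1. Preliminaries

**Independence as a wedge product.** Consider any model. At $z_j(x)$, take the tangent multivector of top degree that has volume one under $\hat p_j(\cdot\mid u_0)$. Push it forward by $g_j$, viewed as a map on $\mathcal Z_j$, and call the result $w_j(x)$. Likewise, take the tangent $n$-vector at $x$ with volume one under $\hat P_{u_0}$. Push it forward by $\hat\ell=\sum_jg_j$, and call the result $\hat\Omega(x)$. These multivectors are defined up to sign. Since $\hat P_{u_0}$ is a product and $\hat\ell$ is a sum,

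$$\hat\Omega=\pm\,w_1\wedge\dots\wedge w_K. \tag{3}$$

Both $\hat\ell$ and $\hat\Omega$ depend only on the model's passive kernels. For the true kernels, $\ell$ is the identity of $S$, and $\Omega$ is tangent to $S$ with $|\Omega|=1/h$.

**Models that fit the passive data.** For such a model, each $g_j$ embeds $\mathcal Z_j$, because up to a constant it is the restriction of $\ell$ to a slice. Addition is a diffeomorphism $\prod_jg_j(S)\to S$, with inverse $(g_j)_j$.

Fix $i$. Write $A=A_i$, $B=B_i$ and $B_\Lambda=\sum_{j\ne i}f_j(\Lambda)$. For the true model, (3) reads

$$\Omega(a+b)=\pm\,\omega(a)\wedge\eta(b),\qquad a\in A,\ b\in B. \tag{4}$$

Here $\omega$ and $\eta$ are tangent multivectors of $A$ and $B$. Their lengths are the reciprocals of the densities of $f_i$ and $\ell-f_i$ under $P_{u_0}$. Locally, we always choose signs so that (4) holds with a plus.

Any other model that fits the passive data has corresponding objects $A',B',\omega',\eta'$. They satisfy (4) *with the same* $\Omega$.

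**The linearized equations.** Fix $a\in A$. A pair $(\delta,e)\in\mathbb R^d\times\bigwedge^{n_i}\mathbb R^d$ *passes at* $b\in B$ if

$$\delta\in T_{a+b}S\qquad\text{and}\qquad\partial_\delta\Omega(a+b)=e\wedge\eta(b).$$

This says that moving $(a,\omega(a))$ in the direction $(\delta,e)$ preserves (4) at $b$ to first order.

### A.2. Proof Outline

1. We show that finitely many points $b$ detect every failure to pass, simultaneously for all $a\in A$.
2. We use rigidity to restrict the pairs that pass everywhere.
3. We turn (4), at those finitely many points, into equations with a locally unique solution. Connectedness then carries agreement along all of $A$.

The stability theorem follows by perturbing the same equations.

### A.3. Step 1: Finitely Many Probes Suffice

**Lemma A.1.** *There are $x_1,\dots,x_r\in\Lambda$, with $r\le(2dm^2+1)^{3m}$, such that the following holds for every $i$ and every $a\in A_i$. A pair that passes at all points of the grid*

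$$G=\Big\{\sum_{j\ne i}f_j(x_{s_j}):\ 1\le s_j\le r\Big\}$$

*passes at all points of $B_\Lambda$.*

*Proof.* Around each point of each $A_j$, choose a parametrization that carries Lebesgue measure to the law of $f_j$. One obtains it from any chart by integrating the density along the first coordinate. Let $\xi_j$ list its first and second derivatives at the point. This list has at most $2dn_j^2$ entries.

The sum of these parametrizations parametrizes $S$ near $a+b$. Let $V_1,\dots,V_n$ be its partial derivatives, with those of block $i$ first. After fixing signs, $\Omega=V_1\wedge\dots\wedge V_n$ and $\eta=V_{n_i+1}\wedge\dots\wedge V_n$.

Let $\Omega_k[\delta]$ be the first product with $V_k$ replaced by $\delta$. If $\delta=\sum_k\zeta_kV_k$, then $\zeta_k=\langle\Omega_k[\delta],\Omega\rangle/|\Omega|^2$. Passing is therefore equivalent to

$$\delta\wedge\Omega=0,\qquad\sum_k\langle\Omega_k[\delta],\Omega\rangle\,\partial_k\Omega=|\Omega|^2\,e\wedge\eta .$$

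For fixed $a,\delta,e$, these equations are polynomial of degree at most $3n_j$ in each $\xi_j$ with $j\ne i$. Hence they are multilinear in the vectors $\Phi_j$ of all monomials in $\xi_j$ of degree at most $3n_j$.

The vector $\Phi_j$ has at most $(2dn_j^2+1)^{3n_j}$ entries. Choose at most that many points of $f_j(\Lambda)$ whose vectors $\Phi_j$ span those of all points of $f_j(\Lambda)$. This choice does not depend on $i,a,\delta,e$. Since $\Lambda$ is a product, we can assemble the chosen points into $r$ states of $\Lambda$. Multilinearity gives the claim. ∎

### A.4. Step 2: Characterizing the Passing Pairs

Let $D=\bigcap_{b\in B_\Lambda}T_bB$.

**Lemma A.2.** *Let $a\in A$, and let $(\delta,e)$ pass at every $b\in B_\Lambda$.*

- *Under (S), if $\delta\in D$, then $\delta=0$ and $e\in D$.*
- *Under (M), $\delta\in T_aA$.*

*Proof under (S).* The constant field $\delta$ is tangent to $B_\Lambda$, so $B_\Lambda$ is locally invariant under translation along $\delta$. Its tangent spaces are therefore constant along $\delta$, and $\partial_\delta\eta=-\varphi\,\eta$ for a scalar function $\varphi$. By (4), $\partial_\delta\log h(\tilde a+b)=\varphi(b)$ for all $\tilde a\in A$ and $b\in B_\Lambda$.

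Passing gives

$$-\varphi(b)\,\omega(a)\wedge\eta(b)=e\wedge\eta(b).$$

Thus $\varphi(b)$ depends only on $T_bB$, and so $\partial_\delta\varphi=0$. It follows that $\partial_\delta^2\log h=0$ on $\Lambda$, and (S) forces $\delta=0$. Then $e\wedge\eta(b)=0$ for all $b\in B_\Lambda$. Since $e$ is a vector, this means $e\in D$.

*Proof under (M).* The pair passes at every $b\in B$. This is immediate if $\Lambda=\mathcal X$. In the analytic case, apply the identity theorem on the connected manifold $B$, first to $\delta\wedge\Omega=0$ and then to the second equation.

Suppose $\delta\notin T_aA$. Then $\delta$ is a flat direction, so $J(a,b)\ge J_0>0$ for all $b$. Because $|\Omega|=|\omega||\eta|J$,

$$|\partial_\delta\log h(a+b)|\le\frac{|e\wedge\eta(b)|}{|\Omega(a+b)|}\le\frac{|e|}{|\omega(a)|J_0}.$$

Write $\delta=\alpha(b)+\beta(b)$, with $\alpha(b)\in T_aA$ and $\beta(b)\in T_bB$. Every principal angle has sine at least $J_0$, so $|\alpha(b)|\le|\delta|/J_0$. Moreover, $\partial_\alpha\Omega=(\partial_\alpha\omega)\wedge\eta$, so the same estimate bounds $\partial_\alpha\log h(a+b)$ uniformly in $b$. Subtracting, we find a constant $L$ with

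$$|\partial_{\beta(b)}\log h(a+b)|\le L\qquad\text{for all }b\in B.$$

Let $b(t)$ be a maximal forward integral curve of $\beta$. Let $\pi$ be the orthogonal projection onto $(T_aA)^\perp$. Then $\pi b(t)=\pi b(0)+t\,\pi\delta$ with $\pi\delta\ne0$, so $t\le C(1+|b(t)|)$.

The curve leaves every compact subset of $B$. If its lifetime is finite, this follows from maximality. Otherwise, it follows from the last inequality. Along the curve,

$$h(a+b(t))\ge h(a+b(0))\,e^{-Lt}\ge h(a+b(0))\,e^{-LC(1+|b(t)|)}.$$

This contradicts tameness. ∎

### A.5. Step 3: Deriving the Main Theorem

Fix $a_0\in A$. For each $b\in G$, work near $a_0+b$. Choose a smooth submersion $\nu_b$ with zero set $S$, omitting it if $d=n$. Also choose a smooth extension $\Omega_b$ of $\Omega$ to a neighbourhood in $\mathbb R^d$. Define

$$F(y,w)=\big(\nu_b(y+b),\ \Omega_b(y+b)-w\wedge\eta(b)\big)_{b\in G}.$$

By (4), $F(a,\omega(a))=0$ for $a\in A$ near $a_0$. The kernel of $dF$ at $(a_0,\omega(a_0))$ consists of the pairs that pass on $G$. By Lemma A.1, these pairs pass on $B_\Lambda$.

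**Lemma A.3.** *The following holds near $(a_0,\omega(a_0))$.*

- *Under (M), there is a linear map $\Pi$ such that $\Psi(y)=\Pi F(y,w)$ does not depend on $w$, has zero set $A$, and satisfies $\ker d\Psi(a_0)=T_{a_0}A$.*
- *Under (S), write $v=v_1+v_2$ with $v_1\in D^\perp$ and $v_2\in D$. There is a smooth map $\Theta$ with $(y_2,w_1)=\Theta(y_1,F(y,w))$.*

*Proof.* The map $F$ is the sum of a function of $y$ and a linear function of $w$. Under (M), let $\Pi$ project orthogonally away from the range of that linear function. Then $d\Psi(a_0)\delta=0$ exactly when some pair $(\delta,e)$ passes on $G$. Lemma A.2 gives $\ker d\Psi(a_0)\subseteq T_{a_0}A$. As $\Psi$ vanishes on $A$, equality holds. The implicit function theorem then shows that the local zero set is $A$.

Under (S), $F$ depends on $w$ only through $w_1$. By Lemma A.2, the map $(y,w_1)\mapsto(y_1,F(y,w_1))$ has injective differential. It therefore has a smooth local left inverse. ∎

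**Proof of Theorem 3.4.** Add the given constants to the $g_j$. They sum to zero by (1), so (4) remains valid for the model. Agreement of the derivatives gives $\dim\mathcal Z_j=n_j$.

Fix a rigid variable $i$, and put $a_*=f_i(x_1)$. Agreement at the probes shows that $a_*\in A\cap A'$ and $G\subseteq B\cap B'$, with equal tangent spaces at all these points. Multiply $\omega'$ by a positive constant, and divide $\eta'$ by it, so that $\omega'(a_*)=\pm\omega(a_*)$. For $b\in G$, identity (4) for the two models gives

$$\omega(a_*)\wedge\eta'(b)=\pm\,\omega(a_*)\wedge\eta(b)\ne0 .$$

Since $\eta'(b)$ is parallel to $\eta(b)$, we obtain $\eta'=\pm\eta$ on $G$.

Consider the set

$$U=\{a\in A\cap A':\ \omega'(a)=\pm\omega(a)\}.$$

It contains $a_*$. For $b\in G$, the slices $A+b$ and $A'+b$ are closed in $S$. Hence $U$ is closed in both $A$ and $A'$.

We show that it is also open in both. Let $a_0\in U$. With signs fixed by continuity, (4) for the model gives $F(y,\omega'(y))=0$ for all $y\in A'$ near $a_0$.

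- Under (M), $\Psi$ vanishes on $A'$ near $a_0$. Thus $A'$ is locally contained in $A$, and the two coincide locally because their dimensions agree. The multivectors $\omega'$ and $\omega$ are then parallel, and $F=0$ makes them equal.
- Under (S), parametrize the two curves from $a_0$ by $\dot y=\omega(y)$ and $\dot y=\omega'(y)$. Both satisfy $(y_2,\dot y_1)=\Theta(y_1,0)$. They coincide locally by uniqueness for ordinary differential equations.

Since $A$ and $A'$ are connected, $U=A=A'$. The densities of $f_i$ and $g_i$ are proportional, so these maps have the same law under $P_{u_0}$.

Now suppose that one variable, say $K$, is not rigid. By convexity, the Laplace transforms of all $f_j$ and $g_j$ under $P_{u_0}$ are finite on the open simplex $\{t:t_k>0,\ \sum_kt_k<1\}$. Independence and (1) let us cancel the first $K-1$ factors. Hence $f_K$ and $g_K$ have the same law. Translate this law by $b=x_1-f_K(x_1)$. Its support in $S$ is both $A_K+b$ and $g_K(S)+b$.

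Therefore $g_j(S)=A_j$ for every $j$. Addition is injective on $\prod_jA_j$, so (1) gives $g_j=f_j$. The added constants were zero, since each component of $e^{f_j}$ and of the original $e^{g_j}$ has mean one under $P_{u_0}$. Finally, $g_j$ embeds $\mathcal Z_j$, so $z_j$ is a function of $c_j$. ∎

**Proof of Corollary 3.5.**

1. Identity (2), applied to both models, gives $g_i=f_i$ near the probes for $K-1$ indices. The last index follows from (1).
2. On the product set $\Lambda$, each $g_j-f_j$ is a function of $c_j$, and their sum is zero. Each is therefore constant on $\Lambda$.
3. On $\Lambda$, the ratios $dP^i_{u_k}/dP_{u_k}$ are functions of $z_i$. By (2), so is $f_i$. Hence $\ker dz_i\subseteq\ker dc_i$ and $\dim\mathcal Z_i\ge n_i$. Summing over $i$ forces equality. Thus $z_i$ is constant on the connected level sets of $c_i$ in $\Lambda$, and the second case applies. ∎

**Proof of Corollary 3.6.** Write $f_j',f_j''$ for the derivatives in $c_j$. Their linear independence persists on a small lab $\Lambda$. For $k\ne l$, equation (1) gives

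$$0=\partial_{z_k}\partial_{z_l}\ell=\sum_j\big(f_j''\,\partial_{z_k}c_j\,\partial_{z_l}c_j+f_j'\,\partial_{z_k}\partial_{z_l}c_j\big).$$

So the invertible matrix $\partial c/\partial z$ has exactly one nonzero entry in each row. Its pattern is constant on $\Lambda$, and the model is disentangled there after a permutation.

If a constant vector $\delta=\sum_j\zeta_jf_j'$ is tangent throughout $\Lambda$, differentiating in $c_j$ gives $\zeta_j=0$. Hence (S) holds, and Corollary 3.5 applies. ∎

**Proof of Corollary 3.7.** The categories of both models are the connected components of $\mathcal X$. Conditioning on a category leaves the other mechanisms unchanged. In particular, the images of $f_j$ and $g_j$ do not depend on the category, and they agree by Theorem 3.4 on the given one. On every category, $\sum_jf_j=\sum_jg_j$, because both are the log-likelihood ratios of the same conditional laws. Injectivity of addition gives $g_j=f_j$ everywhere. ∎

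### A.6. Stability

**Proof of Theorem 4.1.** Put $\varepsilon=\varepsilon_{\rm lab}+\varepsilon_{\rm obs}$. If the theorem fails, there is a sequence of models with $\varepsilon/\max_j\|g_j-f_j\|_{C^2(Q)}\to0$. By compactness, the denominators are bounded, so $\varepsilon\to0$. We may also assume that the models converge.

The limit has $\varepsilon=0$, so its maps $g_j$ equal $f_j$ by Theorem 3.4. Its encoder is a diffeomorphism, so the inverse encoders also converge locally in $C^4$. For a contradiction, it suffices to prove that $g_j-f_j=O(\varepsilon)$ in $C^2$ near each $x_0\in Q$, along this sequence.

*The equations hold approximately.* Fix $i$ and $b=\sum_{j\ne i}f_j(x_{s_j})\in G$. Let $R(x)$ be the frame whose $i$-th latent block is $z_i(x)$ and whose other blocks are $z_j(x_{s_j})$. The maps $R$ converge locally in $C^4$. Put $\hat\eta_b=\bigwedge_{j\ne i}w_j(x_{s_j})$.

By the definition of $\varepsilon_{\rm obs}$, both $\hat\ell-\ell$ and $\hat\Omega-\Omega$ are locally $O(\varepsilon)$ in $C^2$. Using $\hat\ell=\sum_jg_j$ and (3), we obtain, locally in $C^2$,

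$$R(x)=g_i(x)+b+O(\varepsilon),\qquad\Omega(R(x))=\pm\,w_i(x)\wedge\hat\eta_b+O(\varepsilon). \tag{5}$$

Let $\kappa=|w_i(x_1)|/|\omega(f_i(x_1))|$, which tends to one, and put $w=w_i/\kappa$. The plane of $w_j(x_s)$ is the range of $dg_j(x_s)$, so it is within $O(\varepsilon)$ of the true plane. Hence

$$w(x_1)=\pm\omega(f_i(x_1))+O(\varepsilon),\qquad \kappa\hat\eta_b=\lambda\,\eta(b)+O(\varepsilon)$$

for a bounded scalar $\lambda$. Evaluating (5) at $x_1$ and comparing with (4) gives $|\lambda|=1+O(\varepsilon)$.

Construct $F$ at $a_0=f_i(x_0)$, and choose signs as in the limit model. Since $\nu_b(R(x))=0$, equation (5) now yields

$$F(g_i(x),w(x))=O(\varepsilon)\quad\text{in }C^2\text{ near }x_0. \tag{6}$$

This argument applies at every $x_0\in S$.

*Each $g_i$ stays close to $A_i$.* We claim that there is a smooth map $\Psi_i$ near $f_i(x_0)$ that vanishes on $A_i$, whose differential at $f_i(x_0)$ has kernel $T_{f_i(x_0)}A_i$, and for which

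$$\Psi_i\circ g_i=O(\varepsilon)\quad\text{in }C^2\text{ near }x_0. \tag{7}$$

Under (M), take $\Psi_i=\Pi F$ and use (6).

Under (S), let $\Psi_i$ be any local defining submersion of $A_i$. Let $\zeta(t)$ be the curve in $\mathcal Z_i$ that starts at $z_i(x_1)$ and whose velocity has volume $1/\kappa$ under $\hat p_i(\cdot\mid u_0)$. Its image $y(t)$ under $g_i$ has velocity $w$. On compact intervals, $y$ converges to the curve $a(t)$ with $\dot a=\omega(a)$ and $a(0)=f_i(x_1)$.

Choose such an interval whose interior contains $0$ and a time at which $a(t)=f_i(x_0)$. Divide it into finitely many pieces, on each of which a single $F$ and $\Theta$ apply. Use (6) along the frames with $i$-th block $\zeta(t)$ and other blocks $z_j(x_1)$. This shows that $\rho=F(y,\dot y)$ is $O(\varepsilon)$ in $C^2$ on each piece. By Lemma A.3,

$$(y_2,\dot y_1)=\Theta(y_1,\rho),\qquad(a_2,\dot a_1)=\Theta(a_1,0).$$

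Since $y(0)-a(0)=O(\varepsilon)$, Grönwall's inequality gives $y-a=O(\varepsilon)$ piece by piece. Differentiating the two equations gives the same bound in $C^2$. Near $x_0$, we can write $z_i(x)=\zeta(t(x))$ with $t(\cdot)$ bounded in $C^2$. Then $\Psi_i\circ g_i=(\Psi_i\circ y-\Psi_i\circ a)\circ t$, which proves (7).

*Combining the variables.* Define

$$\Xi(y^1,\dots,y^K)=\Big(\sum_jy^j,\ \Psi_1(y^1),\dots,\Psi_K(y^K)\Big).$$

This map is an immersion at $f(x_0)$, because the tangent spaces of the $A_j$ form a direct sum. It therefore has a smooth local left inverse. We have $\Xi(f(x))=(x,0)$. By (7) and the bound on $\hat\ell-\ell$, we also have $\Xi(g(x))=(x,0)+O(\varepsilon)$ in $C^2$. Applying the left inverse gives $g-f=O(\varepsilon)$ in $C^2$ near $x_0$. ∎

### A.7. The Parametric Rate

**Proof of Theorem 4.2.** For a model $\mathcal M\in\mathfrak M$, keep the notation $\varepsilon=\varepsilon_{\rm lab}+\varepsilon_{\rm obs}$, and define

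$$\Delta_{ik}=\chi\cdot\Big(\exp\sum_{j\ne i}f_j^k-\exp\sum_{j\ne i}g_j^k\Big),\qquad L(\mathcal M)=\max_{i<K,\,k}\|\Delta_{ik}P^i_{u_0}\|.$$

Theorem 4.1 gives $\|\Delta\|_{C^2}\le C\varepsilon$. Conversely, the sums $\sum_{j\ne i}g_j$ for $i<K$, together with $\hat\ell$, determine all $g_j$ linearly. As $\chi>0$ at the probes and $\mathfrak M$ is compact,

$$\varepsilon\le C(\|\Delta\|_{C^1}+\varepsilon_{\rm obs}).$$

For each $t>0$ there is a $C_t$ such that every $C^2$ function $\phi$ supported in $\operatorname{supp}\chi$ satisfies

$$\|\phi\|_{C^1}\le t\|\phi\|_{C^2}+C_t\|\phi P^i_{u_0}\|.$$

Otherwise, the Arzelà–Ascoli theorem would give a nonzero $C^1$ limit $\phi$ with $\|\phi P^i_{u_0}\|=0$. This is impossible, because the Gaussian kernel norm vanishes only on the zero measure (Sriperumbudur et al., 2011). Taking $t$ small, the three inequalities give

$$\varepsilon\le C\big(L(\mathcal M)+\varepsilon_{\rm obs}\big). \tag{8}$$

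Let $\mathcal M^*$ be the true model. The triangle inequality gives

$$L(\mathcal M)\le\hat L(\mathcal M)+\hat L(\mathcal M^*)+\max_{i,k}\|\Delta_{ik}(E^i_0-P^i_{u_0})\|.$$

The kernel norm is a supremum of integrals over the unit ball of the kernel's Hilbert space, and this ball is bounded in $C^1$. So the last term is at most $\varepsilon U_N$, where $U_N$ is the largest empirical deviation over a fixed bounded, equicontinuous class of functions supported in $\operatorname{supp}\chi$. The variable $U_N$ does not depend on $\mathcal M$, and it tends to zero in probability by the uniform law of large numbers.

By (2), the measures in $\hat L(\mathcal M^*)$ have mean zero. The variance formula for averages of bounded Hilbert-space-valued variables gives $\hat L(\mathcal M^*)=O_P(N^{-1/2})$.

Finally, $\hat L(\hat{\mathcal M})\le\hat L(\mathcal M^*)+N^{-1/2}$. Substituting in (8), the error $\varepsilon$ of $\hat{\mathcal M}$ satisfies

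$$(1-CU_N)\,\varepsilon\le C\big(2\hat L(\mathcal M^*)+N^{-1/2}+\gamma_N\big).$$

Theorem 4.1 completes the proof. ∎

### A.8. Sufficient Conditions and Counterexamples

**Proof of Proposition 3.3.** For the first part, suppose $\delta$ is an exponential direction on all of $S$. Since $S$ is closed, translation along $\delta$ is a complete flow on $S$. So $S$ is a cylinder, and $\log h$ is affine on each of its lines. By Fubini's theorem, $h$ is not integrable, a contradiction. In the analytic case, an exponential direction in any lab is one on all of $S$, by the identity theorem.

For the second part, collect the Gaussian variables in $v$ and the compact ones in $\theta$. Then $\ell=Wv+\ell_0(\theta)$ for an injective matrix $W$. All tangent spaces, and the Jacobian of $\ell$, depend only on $\theta$. By compactness, $J$ is bounded away from zero, $h\le Ce^{-|v|^2/C}$, and $|\ell|\le C(1+|v|)$. Leaving all compact sets means $|v|\to\infty$, so both conditions for tameness hold. ∎

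**Proof of Proposition 3.1.** For the first part, write frames as $x=(s,y)\in\mathbb R\times\mathbb R^3$. Put $H(s)=I+\tfrac12\sin(s)\operatorname{diag}(1,1,-1)$, and let $P_u$ have density proportional to

$$\exp\big(\langle u,x\rangle-\tfrac12s^2-\tfrac12y^\top H(s)y\big).$$

With reference frames $0,e_1,\dots,e_4$, we have $\ell(x)=x$ up to a constant.

Take any unit vector $v$ with $v_1^2+v_2^2=v_3^2$, so that $v^\top H(s)v=1$ for all $s$. Define

$$y_\perp=y-\langle v,y\rangle v,\qquad z_1=v^\top H(s)y,\qquad z_2=(s,y_\perp).$$

Then

$$y=y_\perp+(z_1-v^\top Hy_\perp)\,v,\qquad y^\top Hy=z_1^2+y_\perp^\top Hy_\perp-(v^\top Hy_\perp)^2 .$$

So $z$ is an analytic diffeomorphism, and $z_1,z_2$ are independent under every $P_u$. The level sets of $z_1$ are curved. Those of $z_2$ are lines parallel to $v$, so different pairs $\pm v$ give inequivalent models.

Both variables are rigid from every lab. For $z_1$, use Proposition 3.3. For $z_2$, the manifold $B$ is a line, along which $J$ is constant and $h$ is Gaussian.

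For the second part, take two independent standard Gaussian variables that ignore the past, and a bounded lab. Following Hyvärinen & Pajunen (1999), let the encoder rotate each circle around the origin by an angle that depends smoothly on its radius. Choose the angle to be zero on a disc containing the lab, and $\pi/4$ far away. This encoder preserves the Gaussian law and is the identity on the lab. With the true priors, the model therefore reproduces the passive kernel and all interventional densities on the lab. It is not disentangled. ∎
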